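# The Largest Variance of Vector Data in a Fixed Dimension: Intervals Are Hard, Discs Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferson, Ginzburg, Kreinovich, Longpré, and Aviles proved that computing the largest possible variance of interval data is NP-hard. We ask whether this remains true for vector measurements, and show that the answer depends on the shape of the error region. For discs, and for balls in any fixed dimension $d\ge2$, the largest variance can be computed with accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

More generally, let the error regions be shifted and scaled copies of a fixed compact set $K\subset\mathbb R^d$ defined by rational polynomial inequalities. The problem is NP-hard if some point has exactly two farthest points in $K$, and is polynomial in the above sense otherwise. We also extend the known tractability condition on "narrowed" intervals to such regions, and prove that balls become NP-hard again when the dimension is part of the input.

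## 1 Introduction

### 1.1 Formulation of the Problem

Many measured quantities are vectors: positions, velocities, complex amplitudes. The finite population average and variance of $x_1,\ldots,x_n\in\mathbb R^d$, $n\ge2$, are

$$\mu=\frac1n\sum_{i=1}^n x_i,\qquad \sigma^2=\frac1n\sum_{i=1}^n|x_i-\mu|^2,\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. Suppose that about each $x_i$ we know only a set $K_i$ that contains it. A bound on the length of the error makes $K_i$ a ball. For complex numbers, this gives the discs of circular interval arithmetic [8]. Direction-dependent bounds give boxes or ellipsoids.

For convex $K_i$, minimizing $\sigma^2$ is a convex problem. Our subject is the other endpoint,

$$\overline{\sigma^2}=\max\{\sigma^2: x_1\in K_1,\ldots,x_n\in K_n\}.$$

For $d=1$, computing $\overline{\sigma^2}$ is NP-hard, even with a fixed accuracy [6]. One would expect more dimensions only to make matters worse. However, the hard instances in [6] are the intervals $[-s_i,s_i]$, and the difficulty is to choose signs for which $\sum\pm s_i=0$. If these intervals are replaced by discs, we must instead close a planar polygon with sides $s_i$, which is easy. This suggests the question:

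*For which shapes of the error region is computing $\overline{\sigma^2}$ hard?*

By a *region* we mean a nonempty compact subset of $\mathbb R^d$ given by a Boolean combination of polynomial inequalities with rational coefficients. Its *complexity* is at most $\ell$ if there are at most $\ell$ inequalities, each of degree at most $\ell$.

The number $\overline{\sigma^2}$ is usually irrational. We therefore call an algorithm *feasible* if it computes $\overline{\sigma^2}$ with any requested accuracy $\varepsilon$ in time polynomial in the bit length of the input and in $\log(1/\varepsilon)$.

### 1.2 For This Problem, Known Results Are Not Sufficient

**Interval data.** Ferson et al. [6] gave a polynomial-time algorithm for the case when a bounded number of the narrowed intervals $[\widetilde x_i-\Delta_i/n,\widetilde x_i+\Delta_i/n]$ share a point. Here $\widetilde x_i$ is the midpoint and $\Delta_i$ is the half-width. Later work treats non-nested intervals [5], gives pseudo-polynomial algorithms [3], and shows that the algorithm of [6] is almost linear on random inputs [4]. All these methods choose between two endpoints, whereas a disc has a continuum of extreme points.

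**Imprecise points.** Computational geometry studies the extreme values of the diameter, the width, and similar measures for points confined to regions [9]. We have not found the above question treated there.

**Convex relaxation.** The variance is a separable function coupled only through the average. For such problems, the Shapley–Folkman lemma bounds the error of a convex relaxation; see [13] and the references there. This error can be nonzero even for discs, so the relaxation does not give arbitrary accuracy.

### 1.3 What We Prove

For a region $K$ and a point $p\in\mathbb R^d$, let $F_K(p)$ be the set of points of $K$ that are farthest from $p$.

**Definition.** A point $p$ is a *fork* of $K$ if $F_K(p)$ has exactly two elements.

The midpoint of a nondegenerate interval is a fork. A disc has no forks: its center has infinitely many farthest points, and every other point has one.

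We show that, in a fixed dimension and for a fixed shape, forks are the only source of hardness. Section 2 gives the algorithm, Section 3 gives the matching hardness result, and Section 4 treats balls in more detail. The proofs are collected in Section 6.

## 2 First Result: Without Forks, Computing $\overline{\sigma^2}$ Is Feasible

We prove somewhat more, by allowing forks as long as they do not accumulate in one place. Let $W_K$ be the closure of the set of forks of $K$. Define the *narrowed region*

$$N_K=\{q+\theta(x-q):\ q\in W_K,\ x\in F_K(q),\ 0\le\theta\le1/n\}.$$

For a nondegenerate interval, this is exactly the narrowed interval of [6]. For a region without forks, it is empty. We write $F_i$ and $N_i$ for $F_{K_i}$ and $N_{K_i}$.

**Theorem 2.1.** *For any regions $K_1,\ldots,K_n\subset\mathbb R^d$, the maximum $\overline{\sigma^2}$ is attained at a tuple with the following property: with at most $2d$ exceptions, every index $i$ with $\mu\notin N_i$ satisfies $x_i\in F_i(\mu)$.*

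Thus, without forks, all but $2d$ of the points are as far from the average as they can be.

*Comment.* The statement resembles the Shapley–Folkman lemma, but it describes a true maximizer, not a solution of a relaxation. The condition $\mu\notin N_i$ cannot be dropped. For an odd number of intervals $[-1,1]$, every maximizer has $(n+1)/2$ points at the endpoint that is nearer to $\mu$.

Suppose that no point lies in more than $k$ narrowed regions. Theorem 2.1 leads to the following algorithm $\mathcal A$.

- First, we shift the regions by tiny rational vectors, so that no point has several farthest points in more than $d$ of the regions.
- Second, we let $\xi_i(c)$ be the lexicographically first point of $F_i(c)$. We divide $\mathbb R^d$ into polynomially many cells, on each of which all the maps $\xi_i$ are closely approximated by rational functions.
- For each cell and each set $S$ of $\min(n,3d+k)$ indices, we replace $x_i$, $i\notin S$, by the approximation of $\xi_i(c)$. We maximize (1.1) over $c$ in the cell and over $x_i\in K_i$, $i\in S$. This problem has a bounded number of variables.
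- Finally, we return the largest value found.

**Theorem 2.2.** *Fix $d$, $\ell$, and $k\ge0$. For regions in $\mathbb R^d$ of complexity at most $\ell$, such that no point lies in more than $k$ of the narrowed regions, $\mathcal A$ is a feasible algorithm for computing $\overline{\sigma^2}$.*

*In particular, for fixed $d$ and $\ell$, computing $\overline{\sigma^2}$ is feasible for regions without forks, however they overlap.*

The regions may all have different shapes. The exponent in the running time depends on $d$, $\ell$, and $k$, and we have not tried to make it small. For intervals, the algorithm of [6] is much faster.

## 3 Second Result: With a Fork, Computing $\overline{\sigma^2}$ Is NP-Hard

Fix a region $K\subset\mathbb R^d$. By *data of shape $K$* we mean regions $K_i=c_i+r_iK$, where the rational vectors $c_i$ and the rational numbers $r_i>0$ form the input.

**Theorem 3.1.** *If $K$ has a fork, then for every $\varepsilon>0$, computing $\overline{\sigma^2}$ with accuracy $\varepsilon$ for data of shape $K$ is NP-hard.*

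Together with Theorem 2.2, this classifies all shapes.

**Corollary 3.2.** *Assume $\mathrm P\ne\mathrm{NP}$. For every fixed region $K$, computing $\overline{\sigma^2}$ for data of shape $K$ is feasible if and only if $K$ has no fork.*

For the usual error regions, the criterion is explicit.

**Theorem 3.3.**

*(a) A convex region in the plane has no fork if and only if it is a disc or a point.*

*(b) An ellipsoid with semi-axes $a_1\ge\ldots\ge a_d\ge0$, where $d\ge2$ and $a_1>0$, has no fork if and only if $a_1=a_2$.*

Thus discs are feasible, while every non-circular ellipse is NP-hard. In three dimensions, flattened spheroids are feasible and elongated spheroids are NP-hard.

*Comment.* Counting farthest points is a classical topic [11], and the connectedness property in Lemma 2 below is related to Banchoff's spherical two-piece property [1]. Theorem 3.3 is elementary geometry, and we claim novelty only for its computational consequences.

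## 4 Third Result: Balls Need Only One Exception, but Are Hard in Unbounded Dimension

Let $K_i$ be the ball with center $c_i$ and radius $r_i\ge0$. Put

$$g_i(c)=\max_{x\in K_i}|x-c|^2=(|c-c_i|+r_i)^2,$$

and let $c^*$ be the minimizer of the strictly convex function $g=\sum g_i$.

**Theorem 4.1.** *Let $d\ge2$. If $c^*$ is not the center of any of the balls, then $n\overline{\sigma^2}=g(c^*)$. Otherwise, let $K_j$ be a largest ball centered at $c^*$. Then*

$$n\overline{\sigma^2}=\max_{x\in K_j}\ \min_{c\in\mathbb R^d}\Big(|x-c|^2+\sum_{i\ne j}g_i(c)\Big).\tag{4.1}$$

**Example.** For three copies of $[-1,1]$, we have $\overline{\sigma^2}=8/9$. For three copies of the unit disc, an equilateral triangle gives $\overline{\sigma^2}=1=g(c^*)/3$. For concentric discs of radii $3,1,1$, we have $g(c^*)=11$, but $3\overline{\sigma^2}=11-1/3$. So the outer maximum in (4.1) is needed.

In high dimensions, this single maximum is enough to restore hardness.

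**Theorem 4.2.** *If $d$ is part of the input, then for every $\varepsilon>0$, computing $\overline{\sigma^2}$ for balls with accuracy $\varepsilon$ is NP-hard.*

So for balls the problem is NP-hard when $d=1$, feasible for each fixed $d\ge2$, and NP-hard when $d$ is unrestricted.

## 5 What Next?

Three questions remain open.

- Theorem 3.1 uses regions of different sizes. Which shapes are hard when all the regions are translates of one another? The answer must be different, since intervals of equal width are easy [5].
- For balls, can the running time be made $f(d)$ times a polynomial whose degree does not depend on $d$?
- Covariance of interval data is also NP-hard [6]. Is there a similar classification for it? Our Lemma 1 uses positive definiteness and does not carry over.

## 6 Proofs

### Standard Facts

We use the following facts about semialgebraic sets; see [2], and [14] for $C^1$ cell decomposition.

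**(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Semialgebraic maps do not raise dimension, and injective ones preserve it. A semialgebraic set of measure zero in $\mathbb R^d$ has dimension $<d$, and so does the boundary of any semialgebraic set. Removing a semialgebraic set of dimension $\le d-2$ does not disconnect an open ball.

**(S2)** A semialgebraic function on an $e$-dimensional semialgebraic set is $C^1$ on some $e$-dimensional $C^1$ submanifold contained in this set. If $G\subset\mathbb R^d\times\mathbb R^d$ is semialgebraic of dimension $\le d$, then there is a closed semialgebraic set $\Sigma\subset\mathbb R^d$ of dimension $<d$ such that, over each of the finitely many components of $\mathbb R^d\setminus\Sigma$, the set $G$ is a disjoint union of finitely many graphs of semialgebraic $C^1$ maps.

**(S3)** (Łojasiewicz inequality.) Let $f,h\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and let $f=0$ imply $h=0$. Then $f\ge\kappa h^{e}$ for some $\kappa>0$ and some positive integer $e$.

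**(S4)** For a fixed number of variables, we can eliminate quantifiers, decide sentences, and list all realizable sign vectors of a family of polynomials in time polynomial in the input length and the degrees. The number and degrees of the polynomials produced by elimination are bounded in terms of the number and degrees of the given polynomials.

We also use two properties of the variance. For any tuple $y$ and any point $c$,

$$n\sigma^2(y)=\sum_i|y_i-c|^2-\frac1n\Big|\sum_i(y_i-c)\Big|^2.\tag{6.1}$$

Further, $\sigma$ is a seminorm with $\sigma(x)\le\max|x_i|$. Hence, if $|x_i|,|y_i|\le R$ and $|x_i-y_i|\le\delta$ for all $i$, then

$$|\sigma^2(x)-\sigma^2(y)|\le2R\delta.\tag{6.2}$$

### Lemmas on Farthest Points

Fix a region $K$ and write $F=F_K$. The graph of $F$ is closed. So is $N_K$, because $K$ is compact and $\theta\le1/2$ in its definition.

**Lemma 1.** *Let $q=p+t(p-x)$ with $t>0$. If $y\ne x$ and $|y-p|\le|x-p|$, then $|y-q|<|x-q|$. In particular, $x\in F(p)$ implies $F(q)=\{x\}$.*

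*Proof.* Expanding the squares gives

$$|y-q|^2-|x-q|^2=(1+t)\big(|y-p|^2-|x-p|^2\big)-t|y-x|^2.\qquad\square$$

Let $T_K$ be the set of points that have more than one farthest point in $K$.

**Lemma 2.** *The set $T_K$ has dimension $<d$. If $F(q)$ is disconnected, then $q\in W_K$.*

*Proof.* 1°. The function $h(p)=\max_{x\in K}(|x|^2-2p\cdot x)$ is convex, and $-2x$ is a subgradient of $h$ at $p$ for each $x\in F(p)$. So $h$ is not differentiable at the points of $T_K$, and $T_K$ has measure zero.

2°. Let $F(q)$ be the union of disjoint nonempty compact sets $A$ and $B$. Choose disjoint open neighborhoods of $A$ and $B$. For every sufficiently small open ball $U$ around $q$, all the sets $F(p)$, $p\in U$, lie in the union of these neighborhoods.

On $U\setminus T_K$, the farthest point is a continuous function of $p$. By Lemma 1, it takes values both in $A$ and in $B$. Thus $U\setminus T_K$ is disconnected, and $U\cap T_K$ has dimension $d-1$.

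3°. By (S2), $U\cap T_K$ contains a $(d-1)$-dimensional $C^1$ manifold $M$ on which $h$ is $C^1$. Take $p\in M$. For each $x\in F(p)$, the function $p'\mapsto h(p')+2p'\cdot x$ has a minimum at $p$. Differentiating along $M$, we see that all points of $F(p)$ have the same projection on the tangent space of $M$ at $p$.

So $F(p)$ lies on a line. It also lies on a sphere and has more than one point, so it has exactly two. Hence $U$ contains a fork. $\square$

The next lemma is the main step. It says that a point that is not farthest from the average can usually be moved in *both* directions along a curve, with a gain of second order.

**Lemma 3.** *There is a semialgebraic set $\Sigma_K$ of dimension $<d$, depending on $K$ and $n$, with the following property. Suppose that*

$$x\in F(p),\qquad \mu=p+(x-p)/n,\qquad \mu\notin\Sigma_K\cup N_K,\qquad x\notin F(\mu).$$

*Then there are a $C^1$ curve $\gamma:(-t_0,t_0)\to K$ with $\gamma(0)=x$ and a number $\kappa>0$ such that*

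$$|\gamma(t)-\mu|^2=|x-\mu|^2+\kappa t^2+o(t^2).$$

*Proof.* 1°. Let

$$G=\{(p'+(y-p')/n,\ y):\ p'\in\mathbb R^d,\ y\in F(p')\}.$$

On the graph of $F$, the map $(p',y)\mapsto2p'-y$ is injective, because $F(2p'-y)=\{y\}$ by Lemma 1. So this graph and its linear image $G$ have dimension $\le d$.

Apply (S2) to $G$, and call the resulting $C^1$ maps *branches*. Let $\Sigma_K$ consist of the set $\Sigma$ from (S2), together with the boundaries of the sets

$$P_\xi=\{\nu:\ v^TD\xi(\nu)v>0\text{ for some }v\},$$

where $\xi$ runs over the branches and $D\xi$ is the Jacobian matrix. Then $\dim\Sigma_K<d$. Near $(\mu,x)$, the set $G$ is the graph of a single branch $\xi$.

2°. For $\nu$ near $\mu$, the point $\xi(\nu)$ is farthest from a point $p'$ with $\xi(\nu)-\nu=(1-1/n)(\xi(\nu)-p')$. All values of $\xi$ lie in $K$, so the function $|\xi(\cdot)-p'|^2$ has a maximum at $\nu$. Therefore $(\xi(\nu)-\nu)^TD\xi(\nu)=0$. It follows that, for every vector $v$,

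$$\frac{d}{dt}\,|\xi(\mu+tv)-\mu|^2=2t\,v^TD\xi(\mu+tv)\,v.\tag{6.3}$$

If $\mu\in P_\xi$, then $\gamma(t)=\xi(\mu+tv)$ is the desired curve for a suitable $v$.

Suppose that $\mu\notin P_\xi$. Since $\mu$ is not on the boundary of $P_\xi$, a whole ball around $\mu$ avoids $P_\xi$. Integrating (6.3), we get

$$|\xi(\nu)-\mu|\le|x-\mu|\quad\text{for all $\nu$ near $\mu$}.\tag{6.4}$$

We will show that this is impossible.

3°. Among the points $q$ of the segment $[p,\mu]$ with $x\in F(q)$, take the one nearest to $\mu$. Then $q\ne\mu$, and $\mu=q+\theta(x-q)$ with $0<\theta\le1/n$. Since $\mu\notin N_K$, we have $q\notin W_K$. By Lemma 2, $F(q)$ is connected.

We claim that there are points $q_j\to q$ in $[q,\mu)$ and points $y_j\in F(q_j)$ with $y_j\ne x$ and $y_j\to x$.

- If $F(q)\ne\{x\}$, then $x$ is not isolated in the connected set $F(q)$. So we can take $q_j=q$.
- If $F(q)=\{x\}$, take any $q_j\to q$ in $(q,\mu)$ and any $y_j\in F(q_j)$. Then $y_j\ne x$ by the choice of $q$, and $y_j\to x$ because the graph of $F$ is closed.

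In both cases, $q_j=\mu+t_j(\mu-x)$ with $t_j>0$, and $|y_j-q_j|\ge|x-q_j|$. By Lemma 1,

$$|y_j-\mu|>|x-\mu|.\tag{6.5}$$

4°. Write $p=q+\tau(q-x)$ with $\tau\ge0$, and put $p_j=q_j+\tau(q_j-y_j)$. Then $p_j\to p$, and $y_j\in F(p_j)$ by Lemma 1. The points $\nu_j=p_j+(y_j-p_j)/n$ tend to $\mu$, and $(\nu_j,y_j)\in G$. So $y_j=\xi(\nu_j)$ for large $j$, and (6.5) contradicts (6.4). $\square$

**Lemma 4.** *Let $Z_1,\ldots,Z_{d+1}\subset\mathbb R^d$ be semialgebraic sets of dimension $<d$. The tuples $(t_1,\ldots,t_{d+1})$ for which the sets $Z_i+t_i$ have a common point form a semialgebraic set of dimension $<d(d+1)$.*

*Proof.* This set is the image of $\mathbb R^d\times\prod Z_i$ under the map $t_i=c-z_i$. Its dimension is at most $d+(d+1)(d-1)=d(d+1)-1$. $\square$

### Proof of Theorem 2.1

1°. First assume that no point lies in more than $d$ of the sets $\Sigma_i=\Sigma_{K_i}$. Let $x$ be any maximizer and $\mu$ its average.

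Let $p_i$ be the average of all the points except $x_i$. As a function of $x_i$, the quantity $n\sigma^2$ equals $(1-1/n)|x_i-p_i|^2$ plus a constant. So, as in [6], we have $x_i\in F_i(p_i)$. Also, $\mu=p_i+(x_i-p_i)/n$.

2°. Suppose that $d+1$ indices satisfy $\mu\notin\Sigma_i\cup N_i$ and $x_i\notin F_i(\mu)$. For these indices, take $\gamma_i$ and $\kappa_i$ from Lemma 3. The $d+1$ vectors $\gamma_i'(0)$ are linearly dependent, so $\sum\lambda_i\gamma_i'(0)=0$ for some numbers $\lambda_i$, not all zero.

Move each of these points to $\gamma_i(\lambda_it)$. The sum of the displacements is $o(t)$. By (6.1) with $c=\mu$, the quantity $n\sigma^2$ changes by

$$t^2\sum\kappa_i\lambda_i^2+o(t^2),$$

which is positive for small $t\ne0$. This contradicts maximality.

So there are at most $d$ such indices. At most $d$ further indices have $\mu\in\Sigma_i$, which gives at most $2d$ exceptions.

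3°. In general, Lemma 4 provides shifts $t_i^{(j)}\to0$ for which the regions $K_i+t_i^{(j)}$ satisfy the assumption of 1°. Take a maximizer for each $j$. Pass to a subsequence along which the set of exceptions is constant and the maximizers converge. By (6.2), the limit $x$ is a maximizer for the original regions.

Let $i$ be a non-exceptional index with $\mu\notin N_i$. Since $N_i$ is closed, the $j$-th average is outside $N_i+t_i^{(j)}$ for large $j$. So the $i$-th point of the $j$-th maximizer is farthest from that average. In the limit, $x_i\in F_i(\mu)$. $\square$

### A Lemma on Approximating Roots

A sum of $n$ algebraic functions can have degree exponential in $n$, so (S4) cannot be applied to it directly. Such sums can be optimized by approximation schemes polynomial in $1/\varepsilon$ [15], but we need $\log(1/\varepsilon)$. We use the idea, known from Renegar's work [12], that $O(\log\log(1/\varepsilon))$ arithmetic operations suffice to approximate a root of a polynomial of fixed degree.

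**Lemma 5.** *Fix $D$. Given an integer $L\ge1$, we can compute, in time polynomial in $L$, a list of rational functions of $a_0,\ldots,a_D$ over $\mathbb Q(\sqrt{-1})$ with the following property. If $y$ is a root of a nonzero polynomial $P(z)=\sum a_jz^j$ and $|y|\le2^L$, then some function in the list is defined at $(a_0,\ldots,a_D)$ and differs from $y$ by at most $2^{-L}$.*

*Proof.* 1°. We use induction on $D$. For $D=0$, the empty list works. For $D\ge1$, put $L'=L+\lceil\log_2 3D\rceil$. The new list consists of:

- the *base functions* $b$, namely $0$ and the members of the list for $(D-1,L')$ applied to the coefficients of $P'$;
- the results of $\lceil\log_2 2L\rceil$ Newton steps $z\mapsto z-P(z)/P'(z)$, started from all the points

$$b+\frac{2^j}{8D}\big(\alpha+\beta\sqrt{-1}\big),\qquad -L'\le j\le L,\quad |\alpha|,|\beta|\le48D^2,\tag{6.6}$$

where $j,\alpha,\beta$ are integers.

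We keep numerators and denominators without cancelling. One Newton step multiplies degrees and coefficient lengths by at most a constant. There are $O(\log L)$ steps and a fixed number of variables, so the list is computed in polynomial time.

2°. Let $\rho$ be the minimum of $2^L$ and the distance from $y$ to the other roots of $P$, with $\rho=0$ for a multiple root. We claim that some base function satisfies

$$|b-y|\le2D\rho+2^{-L'}.\tag{6.7}$$

If $\rho=2^L$, take $b=0$. Otherwise, it suffices to find a root of $P'$ within $2D\rho$ of $y$. Such a root has modulus at most $2^{L'}$, so the induction hypothesis applies to it.

For $\rho=0$, take $y$ itself. For $\rho>0$, suppose that there is no such root. Factoring $P'$, we get

$$|P'(z)/P'(y)-1|\le(1+1/(2D))^D-1<1\quad\text{for }|z-y|\le\rho.$$

Integrating along the segment from $y$ to the nearest other root shows that $P$ has different values at these two roots, which is absurd. This proves (6.7).

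3°. If $\rho\le2^{-L'}$, then (6.7) gives $|b-y|\le2^{-L}$, and we are done. Otherwise $|b-y|\le3D\rho$. Choose $j$ with $2^j\le\rho<2^{j+1}$. Then one of the points (6.6) is within $\rho/(8D)$ of $y$.

Consider a Newton step from a point $z$ whose error $e=z-y$ satisfies $|e|\le\rho/(8D)$. Put $w=\sum1/(z-y')$, where $y'$ runs over the other roots, with multiplicity. Then $|w|\le2D/\rho$ and $|ew|\le1/4$. The step is defined, and the new error is $e^2w/(1+ew)$, of modulus at most $4D|e|^2/\rho$.

So the quantity $4D|e|/\rho$ starts at or below $1/2$ and is at most its own square after each step. After $\lceil\log_2 2L\rceil$ steps, $|e|\le\rho\,2^{-2L}\le2^{-L}$. $\square$

### Proof of Theorem 2.2

1°. *Choice of precision.* By (S4), we can compute a number $R\ge1$, of polynomial bit length, such that all the regions lie in the ball $|x|\le R$. We choose $\delta=2^{-L}$ so that

$$2^L\ge R+2,\qquad d\delta\le1,\qquad (R+2)d\delta\le\varepsilon/10,$$

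and so that no point of the ball $|c|\le R+1$ is within $\delta$ of $k+1$ of the sets $N_i$.

For each set of $k+1$ indices, the last condition holds for all small $\delta>0$, by compactness. By (S4), it is expressed through the signs of polynomials in $\delta$ of polynomial size. It therefore holds up to the least positive root of these polynomials. By Cauchy's bound on roots, we can compute a suitable $L$ that is polynomial in the input length and $\log(1/\varepsilon)$.

2°. *Shifts.* For each set $I$ of $d+1$ indices, consider the shifts for which the sets $T_{K_i}+t_i$, $i\in I$, have a common point. By Lemmas 2 and 4, these shifts form a set with empty interior. Compute a quantifier-free description of this set, and let $Q_I$ be the product of the nonzero polynomials in the description. Then $Q_I$ vanishes on the set.

Fix the coordinates of $t_1,\ldots,t_n$ one at a time, keeping every $Q_I$ a nonzero polynomial in the remaining coordinates. At each step, at most $\sum_I\deg Q_I$ values are forbidden. So one of $1+\sum_I\deg Q_I$ equally spaced values in $[0,\delta/d]$ is allowed.

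Replace $K_i$ by $K_i+t_i$. Now no point lies in more than $d$ of the sets $T_{K_i}$, and no possible average lies in more than $k$ of the sets $N_i$. By (6.2), $\overline{\sigma^2}$ has changed by at most $\varepsilon/5$.

3°. *Reduction to few variables.* Consider all tuples of the form

$$x_i\in K_i\ \ (i\in S),\qquad x_i=\xi_i(c)\ \ (i\notin S),\tag{6.8}$$

where $c\in\mathbb R^d$ and $|S|=\min(n,3d+k)$. Each of them is admissible.

The maximizer from Theorem 2.1 is among them. Indeed, take $c=\mu$, and include in $S$ the at most $2d$ exceptions, the at most $k$ indices with $\mu\in N_i$, and the at most $d$ indices with $\mu\in T_{K_i}$. So $\overline{\sigma^2}$ is the largest variance of a tuple (6.8).

4°. *Cells.* Let $f$ be a coordinate of some $\xi_i$. By (S4), its graph is described by boundedly many polynomials $P(c,y)$ of bounded degree. For each $c$, the value $f(c)$ is a root of some $P(c,\cdot)$ that is not identically zero. Otherwise, the description would also be satisfied by all $y$ near $f(c)$.

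Substitute the coefficients of each $P(c,\cdot)$ into the list from Lemma 5, and take real parts. We get polynomially many rational functions $\varphi(c)$ such that, at every $c$, one of them is defined and is within $\delta$ of $f(c)$.

For every $f$ and every $\varphi$, eliminate quantifiers from the condition "$\varphi(c)$ is defined and $|\varphi(c)-f(c)|\le\delta$". The *cells* are the nonempty sets on which all the resulting polynomials have prescribed signs. By (S4), the cells can be listed in polynomial time. On each cell, we can choose for every $f$ a single $\varphi$ that is valid throughout the cell.

5°. *Optimization.* Fix a cell and a set $S$, and replace each $\xi_i$ in (6.8) by its approximation. By (6.2), the variance changes by at most $\varepsilon/5$. It becomes a rational function of polynomial size in at most $d(3d+k+1)$ variables, with a denominator that does not vanish on the cell.

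By (S4) and bisection, we find its supremum with accuracy $\varepsilon/2$ in polynomial time. There are polynomially many cells and sets $S$, and the total error is less than $\varepsilon$. $\square$

### Proof of Theorem 3.1

1°. As in [6], we reduce from the NP-hard partition problem [7]: given positive integers $s_1,\ldots,s_m$, decide whether $\sum\eta_is_i=0$ for some signs $\eta_i=\pm1$.

The set of forks is defined over $\mathbb Q$, so it contains a point $p$ with algebraic coordinates. Put $K^0=K-p$. Let $a$ and $b$ be the two points of $K^0$ that are farthest from the origin, and let $\rho=|a|=|b|$. With $n=m+1$ and $S=\sum s_i$, take

$$K_i=s_iK^0\ \ (i\le m),\qquad K_n=\{z\},\qquad z=-S(a+b)/2.$$

Put $C_0=\rho^2\sum s_i^2+|z|^2$. For $x_i=s_iu_i$ with $u_i\in K^0$, formula (6.1) gives

$$C_0-n\sigma^2=\sum_{i\le m} s_i^2(\rho^2-|u_i|^2)+\frac1n\Big|z+\sum_{i\le m} s_iu_i\Big|^2\ge0.\tag{6.9}$$

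2°. If all $u_i\in\{a,b\}$, then $z+\sum s_iu_i=\frac12(a-b)\sum\eta_is_i$, where $\eta_i=1$ for $u_i=a$ and $\eta_i=-1$ for $u_i=b$. So, if a partition exists, then $n\overline{\sigma^2}=C_0$.

3°. Suppose that no partition exists, and put $\beta=|a-b|/4$.

- If every $u_i$ is within $\beta/S$ of $\{a,b\}$, then $|z+\sum s_iu_i|\ge2\beta-\beta=\beta$. So (6.9) is at least $\beta^2/n$.
- Otherwise, apply (S3) on $K^0$ to the functions $\rho^2-|u|^2$ and $\operatorname{dist}(u,\{a,b\})$. It shows that (6.9) is at least $\kappa(\beta/S)^e$, where $\kappa$ and $e$ depend only on $K$.

Thus the two answers give values of $\overline{\sigma^2}$ separated by a gap of at least $\kappa'/(n^2S^e)$, where $\kappa'>0$ is a rational constant.

4°. Replace $p$, $z$, and $C_0$ by rational approximations, and replace $\{z\}$ by a tiny copy of $K$. By (6.2), polynomially many bits suffice to preserve half of the gap. We now have data of shape $K$.

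Multiplying all the regions by an integer $M$ multiplies the gap by $M^2$. An integer $M$ of polynomial length makes the gap exceed $2\varepsilon$. $\square$

### Proof of Theorem 3.3

1°. Discs and points have no forks. Let $K$ be any other convex planar region, and let $o$ be the center of its smallest enclosing disc. By Lemma 2, it suffices to find a disconnected set of farthest points.

The set $F(o)$ has at least two points. By convexity, it is not the whole circle. If it is disconnected, we are done. Otherwise it is an arc with endpoints $a\ne b$.

2°. Let $J$ be a short closed arc of unit vectors, centered at the direction from $o$ to the middle of the missing arc. For $u\in J$, the function $u\cdot x$ attains its maximum on $F(o)$ only within $\{a,b\}$. At one end of $J$ the only maximizer is $a$, and at the other end it is $b$.

If $t>0$, $x\in F(o-tu)$, and $y\in F(o)$, then expanding the squares gives $u\cdot x\ge u\cdot y$. Choose small disjoint closed discs around $a$ and $b$. By compactness, for small $t$, all the sets $F(o-tu)$, $u\in J$, lie in the union of these discs, and each disc is met for some $u$.

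The values of $u$ for which a given disc is met form a closed set. Since $J$ is connected, both discs are met for some $u$. The corresponding set $F(o-tu)$ is disconnected. This proves (a).

3°. For (b), write $K=\{Au:|u|\le1\}$ with $A=\operatorname{diag}(a_1,\ldots,a_d)$. If $a_1>a_2$, then the center is a fork.

Let $a_1=a_2$, and let $u$ maximize $|Au-p|^2$ on the unit ball. By the trust-region optimality conditions [10], $|u|=1$ and $(\lambda I-A^2)u=-Ap$ for some $\lambda\ge a_1^2$. Hence

$$|Au-p|^2-|Av-p|^2=(v-u)^T(\lambda I-A^2)(v-u)+\lambda(1-|v|^2).$$

So the maximizers are the unit vectors in $u+\ker(\lambda I-A^2)$. This kernel is either zero or the eigenspace of $A$ for $a_1$, which has dimension at least $2$. Therefore $F(p)$ is a point or a sphere of positive dimension. $\square$

### Proof of Theorem 4.1

1°. By (6.1), $n\sigma^2=\min_c\sum|x_i-c|^2$. So both $g(c^*)$ and the right-hand side of (4.1) are upper bounds for $n\overline{\sigma^2}$.

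If $c\ne c_i$, then $\nabla g_i(c)=2(c-x_i)$, where $x_i$ is the unique point of $F_i(c)$. At $c=c_i$, the subdifferential of $g_i$ is the ball of radius $2r_i$ around $0$.

If $c^*$ is not a center, then the equation $\nabla g(c^*)=0$ says that the points farthest from $c^*$ have average $c^*$. These points attain the bound $g(c^*)$.

2°. Otherwise, let $x$ attain the maximum $V$ in (4.1), and let $c$ be the corresponding minimizer. Put $J=\{i\ne j:c_i=c\}$ and $\rho=\sum_{i\in J}r_i$. For $i\notin J\cup\{j\}$, let $x_i$ be the point of $F_i(c)$, and let $v$ be the sum of $x_i-c$ over these $i$. The condition for $c$ to be the minimizer is

$$|x-c+v|\le\rho.\tag{6.10}$$

If equality holds, put $x_j=x$ and $x_i=c-r_i(x-c+v)/\rho$ for $i\in J$, or $x_i=c$ when $\rho=0$. This tuple has average $c$ and satisfies $n\sigma^2=V$.

3°. If (6.10) is strict, then the same $c$ is the minimizer for all points near $x$. So $x$ is a local maximum on $K_j$ of the distance from $c$. On a ball of dimension $d\ge2$, every such local maximum is global. Therefore $V=g(c)$. Since $V\le g(c^*)$, we get $c=c^*=c_j$ and $|x-c|=r_j$.

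Now (6.10) gives $r_j-\rho\le|v|\le r_j+\rho$, and $r_j$ is the largest of the radii $r_i$, $i\in J\cup\{j\}$. These are the polygon inequalities. So, in a plane containing $v$, there are vectors $w_i$ of lengths $r_i$, $i\in J\cup\{j\}$, whose sum is $-v$. Taking $x_i=c+w_i$ for these $i$, we get a tuple with average $c$ and $n\sigma^2=g(c)=V$. $\square$

### Proof of Theorem 4.2

1°. Let $s=(s_1,\ldots,s_m)$, $m\ge2$, be an instance of the partition problem. Put $d=m$, $A=1+|s|^2$, and $b_\pm=\sqrt{2\pm2/\sqrt m}$.

Take the $2m+2$ unit balls centered at $\pm s$ and at the basis vectors $\pm e_1,\ldots,\pm e_m$. Add one large ball, centered at $0$, of radius $1+\lambda$, where

$$\lambda=2m+2+\frac2{\sqrt A}+\frac{m-\sqrt m}{b_-}+\frac{m+\sqrt m}{b_+}.$$

2°. For a unit vector $u=(u_1,\ldots,u_m)$, let $f(u)$ be the sum of $g_i(u)$ over the unit balls. Then

$$f(u)=f_0+2\sum_{j=1}^mH(u_j^2)+2\sqrt{A-2u\cdot s}+2\sqrt{A+2u\cdot s},$$

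where $f_0=6m+4+2|s|^2$ and $H(t)=2\sqrt{1+\sqrt{1-t}}$.

On $[0,1)$ we have $H''\le-1/(4\sqrt2)<-1/6$. Also, $\sqrt{1-w}+\sqrt{1+w}\le2-w^2/4$ for $|w|\le1$. Put $M_0=f_0+2mH(1/m)+4\sqrt A$. Since $\sum u_j^2=1$, we obtain

$$f(u)\le M_0-\frac16\sum_j\Big(u_j^2-\frac1m\Big)^2-\frac{2(u\cdot s)^2}{A^{3/2}}.\tag{6.11}$$

By convexity, some maximizer has its point in the large ball on the boundary, say at $(1+\lambda)u$ with $|u|=1$. Applying (6.1) with $c=u$, we get

$$n\overline{\sigma^2}\le\lambda^2+\max_{|u|=1}f(u).\tag{6.12}$$

3°. Suppose that $\eta\cdot s=0$ for a sign vector $\eta$, and put $u=\eta/\sqrt m$. Then $f(u)=M_0$. In each unit ball, choose the point $x_i=c_i+(c_i-u)/|c_i-u|$ farthest from $u$.

The vectors $c_i-u$ add up to $-(2m+2)u$. The unit vectors $(c_i-u)/|c_i-u|$ add up to

- $-2u/\sqrt A$ over the centers $\pm s$;
- $-(m-\sqrt m)u/b_-$ over the centers $\eta_je_j$;
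- $-(m+\sqrt m)u/b_+$ over the centers $-\eta_je_j$.

So $\sum(x_i-u)=-\lambda u$. Adding the point $(1+\lambda)u$ from the large ball makes the average equal to $u$. Hence $n\overline{\sigma^2}=\lambda^2+M_0$.

4°. Suppose that no partition exists. For a unit vector $u$, let $\eta$ be its sign vector, with arbitrary signs at zero coordinates, and let $\tau=|u-\eta/\sqrt m|$. Then $\sum(u_j^2-1/m)^2\ge\tau^2/m$.

- If $\tau\ge1/(2\sqrt{mA})$, then the first term subtracted in (6.11) is at least $1/(24m^2A)$.
- Otherwise, $|\eta\cdot s|\ge1$ implies $|u\cdot s|\ge1/(2\sqrt m)$. So the second subtracted term is at least $1/(2mA^{3/2})$.

By (6.12), $n\overline{\sigma^2}\le\lambda^2+M_0-1/(24m^2A^2)$. It remains to round $\lambda$ and $M_0$ and to rescale, as in Part 4° of the proof of Theorem 3.1. $\square$
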